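# The critical radius for θ-generalized demimetric mappings and monotone operators in Hadamard spaces with curvature bounded below

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ogwo, Izuchukwu, Aremu and Mewomo stated a strong convergence theorem for finding a fixed point of a θ-generalized demimetric mapping that is a common zero of finitely many monotone operators in a Hadamard space. Their theorem fails for $\theta<0$, the only case in which such mappings go beyond demimetric ones. We prove convergence theorems for both signs of θ, with countably many monotone operators satisfying the range condition and with fixed-point closedness in place of Δ-demiclosedness. Suppose that $\theta<0$, that a solution exists and that geodesics extend to lines. If the curvature is at least $-\kappa^2$, our Halpern-type algorithm converges strongly to the solution nearest to the anchor whenever that solution lies within distance $r_\theta/\kappa$, where $r_\theta\coth r_\theta=1+2/|\theta|$. If the space is separable and its curvature is locally bounded below, a restarted version does so from every anchor. The radius is optimal: beyond it, no deterministic method based on evaluations of the mapping converges for all problems in a nonseparable hyperbolic space. In infinite-dimensional hyperbolic space we also find the exact worst-case number of evaluations that such methods need to reach a residual below $\varepsilon$. As $\varepsilon\to0$, it has order $\varepsilon^{-2}$ below the critical radius and $\varepsilon^{-4}$ at that radius, and it is infinite above it.

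**Keywords:** θ-generalized demimetric mappings, monotone operators, Halpern-type algorithms, lower curvature bounds, Hadamard spaces

**MSC 2020:** 47H09, 47H10, 47J25, 53C23

## 1 Introduction

Let $(X,d)$ be a Hadamard space, equipped with the quasilinearization of Berg and Nikolaev [2],

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).\tag{1}$$

A mapping $T:X\to X$ with fixed point set $F(T)$ is said to be:

(i) *quasi-nonexpansive*, if $F(T)\ne\emptyset$ and $d(Tx,p)\le d(x,p)$ for $x\in X$, $p\in F(T)$;

(ii) *θ-generalized demimetric*, where $\theta\neq0$, if $F(T)\ne\emptyset$ and

$$\theta\langle\overrightarrow{xp},\overrightarrow{xTx}\rangle\ge d^2(x,Tx)\quad\text{for }x\in X,\ p\in F(T);\tag{2}$$

(iii) *Δ-demiclosed*, if $x\in F(T)$ whenever $\{x_n\}$ Δ-converges to $x$ and $d(x_n,Tx_n)\to0$;

(iv) *fixed-point closed*, if $x\in F(T)$ whenever $x_n\to x$ and $d(x_n,Tx_n)\to0$.

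Continuous mappings and Δ-demiclosed mappings are fixed-point closed, and (iv) is strictly weaker than (iii) [16, Example 3.2].

For $\theta>0$, condition (2) describes the demimetric mappings of Takahashi [3], which Aremu et al. [4] brought to Hadamard spaces. Kawasaki and Takahashi [5] admitted negative θ in linear spaces; see also [6]. In a Hilbert space the sign is harmless, since replacing $T$ by $2I-T$ replaces θ by $-\theta$.

Zeros of monotone operators are commonly approximated by the proximal point algorithm [7], developed in Hadamard spaces by Bačák [8] and by Khatibzadeh and Ranjbar [9]. Strong convergence is obtained by adding Halpern's anchoring step [10–12]. Ogwo et al. [1] combined the two subjects in the problem of finding a point of

$$\Gamma:=F(T)\cap\bigcap_{i=1}^N A_i^{-1}(\mathbf 0),\tag{3}$$

where the $A_i$ are monotone operators with everywhere defined resolvents $J_i$. They considered the recursion

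$$\begin{cases}y_n=(1-\alpha_n)x_n\oplus\alpha_nu,\\ v_n=(1-\gamma_n)y_n\oplus\gamma_nSJ_N\cdots J_1y_n,\\ x_{n+1}=(1-\beta_n)y_n\oplus\beta_nv_n,\end{cases}\tag{4}$$

with $Sx=\mu x\oplus(1-\mu)Tx$. Their main result [1, Theorem 3.7] asserts strong convergence to a point of $\Gamma\neq\emptyset$ for every nonzero $\theta\le2/(1-\mu)$, under Δ-demiclosedness and standard conditions on the coefficients. The same problem was later treated in [13]. Related results for monotone vector fields appear in [14,15].

For $\theta<0$ this assertion is false (Example 3.1), and we know of no valid convergence theorem for negative θ in a curved space. No other deterministic algorithm based on evaluations of $T$ can restore it in all Hadamard spaces (Proposition 3.13). We therefore look for the conditions under which convergence is possible. For fixed-point closed $T$, countably many $A_i$ and $\Gamma\ne\emptyset$, we prove the following.

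1. A Halpern-type algorithm converges strongly to the point $P_\Gamma u$ of Γ nearest to $u$. This holds in every Hadamard space if $\theta>0$. If $\theta<0$, it holds when geodesics extend to lines, the curvature is at least $-\kappa^2$, and $d(u,\Gamma)\le r_\theta/\kappa$, where $r_\theta\coth r_\theta=1+2/|\theta|$ (Theorem 3.8).

2. In separable spaces with extendable geodesics and curvature locally bounded below, a restarted algorithm converges strongly to $P_\Gamma u$ for every $\theta\ne0$ and every $u$. These spaces include all finite-dimensional Hadamard manifolds. A variant finds a point of Γ without knowing θ or its sign (Theorem 3.9).

3. For $\theta<0$ in hyperbolic space, some deterministic method converges for all problems with initial distance at most $R$ if and only if $R\le r_\theta$ or the space is separable. In infinite dimension we determine the exact evaluation complexity (Theorem 3.11 and Corollary 3.12).

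Several ingredients have precedents. Bauschke, Chen and Wang [16] replaced demiclosedness by fixed-point closedness in Hilbert spaces using shrinking projections, a method that Kimura [17] had studied in the real Hilbert ball. Our estimate (16) is modelled on the basic inequality of Haugazeau's method [18], and adaptive anchoring weights occur in [19]. The factor $r\coth r$ is familiar from Riemannian optimization [20]. Our step length and the recursion (17) are analogous to the hyperbolic Polyak step of Criscitiello and Boumal [21, Appendix A.3]. The lower bounds use the standard resisting-oracle technique; see [21–23] for convex minimization in hyperbolic space. In that problem curvature increases the cost, whereas here it produces a finite threshold for solvability.

## 2 Preliminaries

We refer to [24,25] for background. A Hadamard space is a complete CAT(0) space. We write $B(a,r)$ for a closed ball, with $B(a,\infty)=X$. The point of $[x,y]$ at distance $\alpha\, d(x,y)$ from $y$ is $\alpha x\oplus(1-\alpha)y$. The metric projection onto a nonempty closed convex set $C$ is $P_C$. A bounded sequence Δ-converges to $x$ if $x$ is the asymptotic center of each of its subsequences.

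**Definition 2.1.** A mapping $S$ is *firm at $p$ on a set $C$* if

$$d^2(Sx,p)+d^2(x,Sx)\le d^2(x,p)\quad\text{for all }x\in C.\tag{5}$$

**Lemma 2.2.** [25,30] *The following hold in a Hadamard space.*

(a) *For $\alpha\in[0,1]$,*
$$d^2(\alpha x\oplus(1-\alpha)y,p)\le\alpha d^2(x,p)+(1-\alpha)d^2(y,p)-\alpha(1-\alpha)d^2(x,y).\tag{6}$$

(b) *$P_C$ is nonexpansive and is firm on $X$ at each point of $C$.*

(c) *Every bounded sequence has a Δ-convergent subsequence. If $\{x_n\}$ Δ-converges to $x$, then $d(u,x)\le\liminf d(u,x_n)$ for all $u$.*

(d) *Nonexpansive mappings are Δ-demiclosed, and quasi-nonexpansive mappings have closed convex fixed point sets.*

The dual space $X^*$ of [26] consists of the classes $[t\overrightarrow{ab}]$, $t\in\mathbb R$, which act on pairs by $\overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. The class with zero action is $\mathbf 0$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent is $J^A_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}$. The *range condition* requires this set to be nonempty for all $x\in X$ and $\lambda>0$.

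**Lemma 2.3.** [9] *If $A$ is monotone and satisfies the range condition, then $J=J_\lambda^A$ is single-valued and nonexpansive, $F(J)=A^{-1}(\mathbf 0)$, and $d^2(Jx,Jy)\le\langle\overrightarrow{JxJy},\overrightarrow{xy}\rangle$. In particular, $J$ is firm on $X$ at each of its fixed points.*

**Lemma 2.4.** [27] *Let $a_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. If $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$ for all $n$, then $a_n\to0$.*

We say that $X$ has the *extension property* if every geodesic segment lies in a geodesic line. Given $\kappa>0$, $p\in X$ and a unit speed geodesic $\gamma:[-t,l]\to X$ with $t,l>0$, put $h(\tau)=\cosh\big(\kappa\, d(p,\gamma(\tau))\big)$ and consider the inequality

$$h(-t)\sinh(\kappa l)+h(l)\sinh(\kappa t)\le h(0)\sinh\big(\kappa(t+l)\big).\tag{7}$$

Equality holds in the hyperbolic plane of curvature $-\kappa^2$, so (7) is Alexandrov's comparison for a lower curvature bound.

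**Definition 2.5.** (a) $X$ has *curvature at least $-\kappa^2$* if (7) holds for all $p$ and $\gamma$.

(b) The curvature is *locally bounded below* if each point is the center of a ball such that, for some κ, (7) holds for all $p$ and $\gamma$ in that ball.

(c) A point $p$ is *tame* if, for some $\kappa,\delta>0$, (7) holds for this $p$ and all $\gamma$ in $B(p,\delta)$.

Every finite-dimensional Hadamard manifold has the extension property and satisfies (b). Indeed, Hessian comparison gives $h''\le\kappa^2h$ in a ball where the sectional curvature is at least $-\kappa^2$.

Tameness also allows branching. In a CAT(0) Euclidean polyhedral complex with finitely many shapes of cells, a small ball about any point $p$ is a ball about the vertex of a Euclidean cone [24, Theorem I.7.39]. There, the distance from $p$ varies along geodesics as it does in the Euclidean plane [24, Proposition I.5.10]. Hence every point of such a complex is tame.

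Finally, let $H$ be a real Hilbert space with $\dim H\ge2$. On $\mathbb R\times H$ put $[(a,\xi),(b,\zeta)]_L=ab-\langle\xi,\zeta\rangle$. The hyperbolic space over $H$ is

$$\mathbb H(H)=\{(a,\xi):a=\sqrt{1+\|\xi\|^2}\},\qquad\cosh d(x,y)=[x,y]_L,$$

with origin $o=(1,0)$. It is a Hadamard space with the extension property, and (7) is an equality in it for $\kappa=1$.

## 3 Main results

Throughout, $X$ is a Hadamard space and $T:X\to X$ is θ-generalized demimetric. The $A_i$ form a family of $N\in\{0,1,\dots,\infty\}$ monotone operators satisfying the range condition. We fix $\lambda_i>0$, write $J_i=J^{A_i}_{\lambda_i}$, and define Γ by (3).

Put $c=1-2/\theta$. By (1), inequality (2) is equivalent to

$$d^2(Tx,p)\le d^2(x,p)+c\,d^2(x,Tx)\qquad\text{if }\theta>0,\tag{8}$$

$$d^2(Tx,p)\ge d^2(x,p)+c\,d^2(x,Tx)\qquad\text{if }\theta<0.\tag{9}$$

The triangle inequality gives $|\langle\overrightarrow{xp},\overrightarrow{xTx}\rangle|\le d(x,p)d(x,Tx)$. Hence, for either sign,

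$$d(x,Tx)\le|\theta|\,d(x,p)\qquad(p\in F(T)).\tag{10}$$

**Example 3.1.** Let $X=\mathbb R$, $Tx=2x$, $N=1$ and $A_1=0$. Then $\theta=-1$, $\Gamma=\{0\}$, and the hypotheses of [1, Theorem 3.7] on the mappings hold for every $\mu\in(0,1)$. Here $Sx=(2-\mu)x$. For $u=x_1=1$, recursion (4) therefore gives $x_n\ge1$ for all $n$. The argument in [1] breaks down in Lemma 3.6 of that paper, where (2) is divided by θ.

When $\theta<0$, we shall step away from $Tx$, by a length that depends on the curvature. In this case $c>1$, and we define the *critical radius* $r_\theta>0$ by

$$r_\theta\coth r_\theta=c=1+\frac2{|\theta|}.\tag{11}$$

We use the functions

$$q(s)=\frac{\tanh\sqrt s}{\sqrt s}=\sum_{k=1}^\infty\frac{8}{(2k-1)^2\pi^2+4s},\qquad\varphi(s)=\log\cosh\sqrt s\qquad(s\ge0).$$

They satisfy $q(0)=1$, $q'<0<q''$ and $\varphi'=q/2$. Thus φ is increasing and concave with $\varphi(0)=0$, and hence subadditive. For $r,t>0$ set

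$$m(r,t)=\frac{\cosh\sqrt{r^2+ct^2}-\cosh r\cosh t}{\cosh r\,\sinh t},\qquad\sigma(r)=\frac{c\,q(r^2)-1}{2}.\tag{12}$$

Since $c\,q(r_\theta^2)=1$, the number $\sigma(r)$ has the sign of $r_\theta-r$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

**Lemma 3.2.** *Let $\theta<0$.*

(a) *$m(r,t)$ is nonincreasing in $r$, and $m(r,t)\le\tanh r$ if $t\le|\theta|r$.*

(b) *If $r\le r_\theta$, then $m(r,\cdot)$ is positive and increasing, and $m(r,t)\ge\sigma(r)t$.*

(c) *If $r>r_\theta$, then $m(r,t)<0$ for all sufficiently small $t$.*

(d) *For $0<r\le r_\theta$ and $0<t\le|\theta|r$, the number $\ell(r,t):=\operatorname{artanh}m(r,t)$ satisfies*
$$\sigma(r)t\le\ell(r,t)\le r,\qquad \ell(r,t)\asymp t\,(r_\theta^2-r^2+t^2),$$
*with constants depending only on θ.*

*Proof.* Write $D=\sqrt{r^2+ct^2}$ and $f=\cosh D/\cosh r$, so that $m=(f-\cosh t)/\sinh t$.

(a) We have $\partial_r\log f=r\,(q(D^2)-q(r^2))\le0$. If $t\le|\theta|r$, then $D\le r+t$, and the addition formula for cosh gives $m\le\tanh r$.

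(b) Let primes on $D$, $f$, $m$ and $W$ denote derivatives in $t$, and put $w=r^2/D^2$. Then $(D')^2=c(1-w)$ and $D''=cw/D$. Hence $f''/f=c\,[(1-w)q(0)+wq(D^2)]$. Since $wD^2=r^2$ and $w(1-w)D^4=cr^2t^2$, the error formula for linear interpolation gives

$$\frac{f''}{f}-1=2\sigma(r)+\tfrac12c^2r^2t^2q''(\xi)\quad\text{for some }\xi\in[0,D^2].\tag{13}$$

The function $W=(f'-\sinh t)\sinh t-(f-\cosh t)\cosh t$ satisfies

$$W(0)=0,\qquad W'=(f''-f)\sinh t,\qquad m'=W/\sinh^2t.$$

Also $m(r,0+)=0$. If $r\le r_\theta$, the right side of (13) is positive for $t>0$. Thus $W>0$, and $m$ is increasing and positive. In particular $f>\cosh t$, so $W'\ge2\sigma(r)\cosh t\sinh t$. Integrating gives $m'\ge\sigma(r)$.

(c) The function $f$ is even in $t$, with $f(0)=1$ and $f''(0)=1+2\sigma(r)$. Therefore $m(r,t)=\sigma(r)t+O(t^3)$.

(d) The first two inequalities follow from (a) and (b). On the stated range $D$ is bounded, so $f$, $-q'$ and $q''$ lie between positive constants. Since $2\sigma(r)=c\,(q(r^2)-q(r_\theta^2))$, formula (13) gives

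$$f''-f\asymp r_\theta^2-r^2+r^2t^2\asymp r_\theta^2-r^2+t^2.$$

For the last comparison, consider separately $r^2\ge r_\theta^2/2$ and $r^2<r_\theta^2/2$. Integration yields first $W\asymp t^2(r_\theta^2-r^2+t^2)$ and then $m\asymp t(r_\theta^2-r^2+t^2)$. Finally, $\ell\asymp m$ because $m\le\tanh r_\theta<1$. □

Suppose that $X$ has the extension property. For each $x\notin F(T)$, fix a unit speed geodesic line $\gamma_x$ with

$$\gamma_x(0)=x,\qquad\gamma_x(-d(x,Tx))=Tx.$$

**Lemma 3.3.** *Let $\theta<0$ and let $X$ have the extension property. Let $p\in F(T)$, $\kappa>0$ and $0<R\le r_\theta/\kappa$, and suppose that (7) holds for $p$ and all geodesics in $B(p,(2+|\theta|)R)$. If $x\in B(p,R)$, $t=d(x,Tx)>0$ and $0<\kappa l\le\ell(\kappa R,\kappa t)$, then $y=\gamma_x(l)$ satisfies*

$$\cosh(\kappa\, d(y,p))\cosh(\kappa l)\le\cosh(\kappa\, d(x,p)),\qquad d^2(y,p)+l^2\le d^2(x,p).\tag{14}$$

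*Proof.* Rescaling the metric does not change θ, so we may take $\kappa=1$. Put $r=d(x,p)$. By (10), $t\le|\theta|R$, so $\ell(R,t)$ is defined and $l\le R$. Thus $\gamma_x([-t,l])$ lies in the given ball. From (7) and (9),

$$\cosh d(y,p)\le\frac{\cosh r\,\sinh(t+l)-\cosh\sqrt{r^2+ct^2}\,\sinh l}{\sinh t}=\cosh r\,\big(\cosh l-m(r,t)\sinh l\big).$$

Lemma 3.2(a) gives $m(r,t)\ge m(R,t)\ge\tanh l$. Hence the right side is at most $\cosh r/\cosh l$, which is the first inequality. The second follows from

$$\varphi(d^2(y,p)+l^2)\le\varphi(d^2(y,p))+\varphi(l^2)\le\varphi(r^2).\qquad\square$$

We now define the step mappings. Each is the identity on $F(T)$. For $t=d(x,Tx)>0$, let

$$S_sx=\begin{cases}(1-s)x\oplus sTx,&0<s\le1,\\ \gamma_x(|s|t),&s<0,\end{cases}\qquad S^{\kappa,R}x=\gamma_x\Big(\tfrac1\kappa\,\ell\big(\kappa R,\kappa\min\{t,|\theta|R\}\big)\Big).$$

We distinguish three settings, each with a mapping $S$ and a radius $R$.

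**(A)** $\theta>0$, $S=S_s$ with $0<s\le\min\{1,1/\theta\}$, and $R=\infty$.

**(B)** $\theta<0$, $X$ has the extension property and curvature at least $-\kappa^2$, $0<R\le r_\theta/\kappa$, and $S=S^{\kappa,R}$.

**(C)** $\theta<0$, $T$ is onto, $S$ is any mapping with $TS=I$, and $R=\infty$.

Setting (C) needs no further geometry, but it uses preimages under $T$. The other two use only values of $T$.

**Lemma 3.4.** *In each setting, $S$ is firm at every $p\in F(T)$ on $B(p,R)$. Moreover, $F(S)=F(T)$, and fixed-point closedness and Δ-demiclosedness each pass from $T$ to $S$. The assertions of the preceding sentence also hold for every $S_s$, whatever the value of θ.*

*Proof.* In (A), inequalities (6) and (8) give, with $t=d(x,Tx)$,

$$d^2(S_sx,p)\le d^2(x,p)-s(2/\theta-s)t^2\le d^2(x,p)-s^2t^2.$$

In (B), apply Lemma 3.3. In (C), apply (9) at the point $Sx$ and use $c>1$.

For $S_s$ and $S^{\kappa,R}$, the displacement $d(x,Sx)$ is a nondecreasing function of $d(x,Tx)$ that vanishes only at zero. This proves the remaining assertions for these mappings.

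In (C), firmness gives $F(T)\subset F(S)$, and $TS=I$ gives the reverse inclusion. If $d(x_n,Sx_n)\to0$, then $y_n=Sx_n$ satisfies $d(y_n,Ty_n)\to0$ and has the same strong limit or Δ-limit as $\{x_n\}$. So both closedness properties pass to $S$. □

For $\theta<0$, the set $F(T)$ need not be convex, contrary to [1, Proposition 3.5]; see Proposition 3.13. A local curvature bound restores convexity.

**Proposition 3.5.** *The set $F(T)$ is closed. It is convex in settings (A) and (C), and also whenever $X$ has the extension property and curvature locally bounded below.*

*Proof.* Closedness follows from (10). In (A) and (C), $F(T)$ is the fixed point set of the quasi-nonexpansive mapping $S$.

It remains to treat $\theta<0$ under the geometric hypothesis. If the closed set $F(T)$ is not convex, there are distinct $p,p'\in F(T)$ with no fixed point in the interior of $[p,p']$. After rescaling, (7) holds with $\kappa=1$ for all points and geodesics in some ball $B(p,\delta)$. Fix $0<R<\min\{r_\theta,d(p,p')\}$ with $(2+|\theta|)R\le\delta$, and let $v\in[p,p']$ satisfy $d(p,v)=R$.

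For $0<r\le R/2$, let $x\in[p,v]$ satisfy $d(p,x)=r$. Put $t=d(x,Tx)\in(0,|\theta|r]$, $l=\sigma(R)t$ and $y=\gamma_x(l)$. By (14),

$$d(p,y)\le r-\frac{\sigma(R)^2t^2}{2r}.$$

By (9), $d(p',Tx)\ge d(p',x)$, and so $d(v,Tx)\ge d(p',x)-d(p',v)=d(v,x)$. Inequality (7) for the point $v$ now gives

$$\cosh d(v,y)\le\cosh d(v,x)\,\frac{\sinh(t+l)-\sinh l}{\sinh t}=\cosh d(v,x)\Big(\cosh l+\sinh l\,\tanh\frac t2\Big).$$

The last factor is $1+O(t^2)$, and $R/2\le d(v,x)\le R$. Hence $d(v,y)\le R-r+Kt^2$, with $K$ independent of $r$. Therefore

$$R\le d(p,y)+d(y,v)\le R+t^2\Big(K-\frac{\sigma(R)^2}{2r}\Big),$$

which is impossible for small $r$. □

In all these cases Γ is closed and convex, so $P_\Gamma$ is defined if $\Gamma\ne\emptyset$. We first show that recursion (4) converges once the correct step is used. For $\theta>0$ this is essentially known [1,4].

**Theorem 3.6.** *Assume (A), (B) or (C). Let $T$ be Δ-demiclosed, $N<\infty$ and $\Gamma\ne\emptyset$. Put $z=P_\Gamma u$, and suppose that $u,x_1\in B(z,R)$ and*

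(C1) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(C2) *$\beta_n,\gamma_n\in[a,1]$ for some $a>0$.*

*Then the sequence (4) converges strongly to $z$.*

*Proof.* The ball about $z$ of radius $\max\{d(u,z),d(x_1,z)\}$ is convex and invariant under $S$ and each $J_i$. It therefore contains all points used in (4).

Let $\delta_n$ be the sum of the squared distances between consecutive points of the chain

$$y_n,\quad J_1y_n,\quad\dots,\quad J_N\cdots J_1y_n,\quad SJ_N\cdots J_1y_n.$$

Firmness gives $d^2(SJ_N\cdots J_1y_n,z)\le d^2(y_n,z)-\delta_n$. Hence, by (6),

$$d^2(x_{n+1},z)\le d^2(y_n,z)-a^2\delta_n\le(1-\alpha_n)d^2(x_n,z)+\alpha_nb_n,$$

where $b_n=d^2(u,z)-(1-\alpha_n)d^2(u,x_n)-a^2\delta_n/\alpha_n$.

Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Along it $\delta_n=O(\alpha_n)\to0$, and we may assume that it Δ-converges to some $x$. Since $d(x_n,y_n)\to0$, every point of the chain also Δ-converges to $x$. Lemmas 2.2(d) and 3.4 give $x\in\Gamma$. Thus $\liminf d(u,x_n)\ge d(u,x)\ge d(u,z)$ along the subsequence, contradicting $b_n\ge\varepsilon$. Hence $\limsup b_n\le0$, and Lemma 2.4 applies. □

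To go beyond the critical radius, we need a way to detect that a trial step or region is unsuitable. The next algorithm provides one, and it also dispenses with Δ-demiclosedness. Its anchor is chosen among the earlier iterates.

Let $C$ be a nonempty closed convex set, let $S:X\to X$, and put $N_n=\min\{n,N\}$. Starting from $x_1=u$ and $e_1=0$, define

$$\begin{cases}w_n=P_Cx_n,\quad y_{n,0}=Sw_n,\quad y_{n,i}=J_iy_{n,i-1}\ \ (1\le i\le N_n),\quad y_n=y_{n,N_n},\\[2pt] \delta_n=d^2(x_n,w_n)+d^2(w_n,y_{n,0})+\sum_{i=1}^{N_n}d^2(y_{n,i-1},y_{n,i}),\\[2pt] e_{n+1}=\max\limits_{1\le k\le n,\ 0\le\alpha\le1}\big\{\alpha e_k+(1-\alpha)(e_n+\delta_n)+\alpha(1-\alpha)d^2(x_k,y_n)\big\},\\[2pt] x_{n+1}=\alpha_nx_{k_n}\oplus(1-\alpha_n)y_n,\end{cases}\tag{15}$$

where $(k_n,\alpha_n)$ is the lexicographically first maximizer. The maximization is explicit, since it involves $n$ quadratic polynomials on $[0,1]$.

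**Lemma 3.7.** *Let $S$ be fixed-point closed with $F(S)=F(T)$, and let $x_n,e_n$ be given by (15).*

(a) *We have $e_{n+1}\ge e_n+\delta_n$. If $e=\sup e_n<\infty$, then $\{x_n\}$ converges strongly to some $x\in\Gamma\cap C$ with $d^2(u,x)\le e$.*

(b) *Let $p\in\Gamma\cap C$, and suppose that $S$ is firm at $p$ on $C\cap B(p,d(u,p))$. Then*
$$d^2(x_n,p)+e_n\le d^2(u,p)\quad\text{for all }n.\tag{16}$$
*Consequently $\{x_n\}$ converges strongly to some $x\in\Gamma\cap C$ with $d(u,x)\le d(u,p)$.*

*Proof.* (a) Taking $\alpha=0$ gives the first claim. Suppose that $e<\infty$. Taking $\alpha=1/2$ gives

$$d^2(x_k,y_n)\le4(e-e_k)\qquad(k\le n).$$

Using this for the index pairs $(k,n)$ and $(n,n)$, we obtain $d(x_k,x_n)\le4\sqrt{e-e_k}$. Hence $\{x_n\}$ converges to some $x$, and $y_n\to x$ as well.

Since $\delta_n\to0$, we have $w_n\to x$ and $y_{n,i}\to x$ for each fixed $i$. Thus $x\in C$. Fixed-point closedness gives $Sx=x$, and continuity gives $J_ix=x$. So $x\in\Gamma$.

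Finally, take $k=1$ in the maximum and let $n\to\infty$. This gives $e\ge(1-\alpha)e+\alpha(1-\alpha)d^2(u,x)$, that is, $e\ge(1-\alpha)d^2(u,x)$ for $0<\alpha\le 1$. Let $\alpha\to0$.

(b) Inequality (16) holds for $n=1$. Suppose that it holds up to $n$. Then $w_n\in C\cap B(p,d(u,p))$. Firmness of $P_C$, $S$ and the $J_i$ gives

$$d^2(y_n,p)\le d^2(x_n,p)-\delta_n\le d^2(u,p)-e_n-\delta_n.$$

Also $d^2(x_{k_n},p)\le d^2(u,p)-e_{k_n}$. Inserting both bounds in (6) yields $d^2(x_{n+1},p)\le d^2(u,p)-e_{n+1}$. This proves (16), and the last assertion follows from (a). □

**Theorem 3.8.** *Let $X$ be a Hadamard space, $T$ a fixed-point closed θ-generalized demimetric mapping, and $\{A_i\}$ an at most countable family of monotone operators satisfying the range condition, with $\Gamma\ne\emptyset$. Assume (A), (B) or (C), and let $d(u,\Gamma)\le R$. Then the sequence (15) with $C=X$ converges strongly to $P_\Gamma u$, and*

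$$\sum_{n=1}^\infty\delta_n\le d^2(u,\Gamma).$$

*In setting (B) with $R<r_\theta/\kappa$, we also have*

$$\min_{k\le n}d(x_k,Tx_k)\le\frac{d(u,\Gamma)}{\sigma(\kappa R)\sqrt n}.$$

*Proof.* By Lemma 3.4, we may apply Lemma 3.7(b) with $p=P_\Gamma u$. The limit lies in Γ and is no farther from $u$ than $p$, so it equals $p$. Moreover, $\sum_{k\le n}\delta_k\le e_{n+1}\le d^2(u,p)$.

In (B), (10) and (16) give $d(x_k,Tx_k)\le|\theta|R$. Lemma 3.2(d) then gives $\sqrt{\delta_k}\ge d(x_k,Sx_k)\ge\sigma(\kappa R)\,d(x_k,Tx_k)$, and the last estimate follows. □

Lemma 3.7(a) does not assume firmness. It therefore remains valid for wrongly chosen parameters, and this allows us to restart.

A *schedule* is a sequence of triples $(a_j,\rho_j,s_j)$ with $a_j\in X$, $\rho_j>0$ and $0\ne s_j\le1$. In stage $j$ we run (15) afresh from $x_1=u$, with $C=B(a_j,\rho_j)$ and $S=S_{s_j}$. We pass to stage $j+1$ at the first $n$ for which one of the rules in use is triggered:

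(R1) $e_n>(d(u,a_j)+\rho_j)^2$;

(R2) $n\ge j$ and $d(x_n,a_j)>\rho_j/2$.

The *restarted sequence* lists the iterates of the successive stages.

**Theorem 3.9.** *Let $X$ be a separable Hadamard space with the extension property. Let $T$ be a fixed-point closed θ-generalized demimetric mapping with $\theta\ne0$, and let $\{A_i\}$ be an at most countable family of monotone operators satisfying the range condition. Suppose that $\Gamma\ne\emptyset$, and let $u\in X$ be arbitrary.*

(i) *If the curvature of $X$ is locally bounded below, there is a schedule, depending only on $X$ and θ, for which the sequence restarted by (R1) and (R2) converges strongly to $P_\Gamma u$.*

(ii) *There is a schedule, depending only on $X$, for which the sequence restarted by (R1) alone converges strongly to a point of Γ whenever $\theta>0$ or Γ contains a tame point.*

*In both cases only finitely many restarts occur.*

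*Proof.* (i) We assign parameters to each $a\in X$. If $\theta>0$, take $\rho_a=1$ and $s_a=\min\{1,1/\theta\}$. If $\theta<0$, choose $\kappa_a,\rho_a>0$ such that $2\kappa_a\rho_a<r_\theta$ and (7) holds with $\kappa_a$ for all points and geodesics in $B(a,(5+2|\theta|)\rho_a)$. Then put $s_a=-\sigma(2\kappa_a\rho_a)$.

In both cases $S_{s_a}$ is firm on $C=B(a,\rho_a)$ at every point of $F(T)\cap C$. This follows from Lemma 3.4 if $\theta>0$, and from Lemmas 3.2(d) and 3.3 with $R=2\rho_a$ if $\theta<0$. By Lemma 3.7(b) and Proposition 3.5, we obtain:

$(*)$ If $C$ meets Γ, the uninterrupted run with the triple $(a,\rho_a,s_a)$ never triggers (R1) and converges to $P_{\Gamma\cap C}u$.

By separability, countably many of the open balls with center $a$ and radius $\rho_a/2$ cover $X$. Let the schedule list each of the corresponding triples infinitely often.

Put $z=P_\Gamma u$ and take a listed triple with $d(a,z)<\rho_a/2$. By $(*)$ its run converges to $z$, so $d(x_n,a)\le\rho_a/2$ for all $n\ge n_0$, for some $n_0$. Every stage with this triple follows the same run. Hence such a stage with $j\ge n_0$ would never end. It follows that the procedure reaches a stage that never ends.

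Let $C=B(a_j,\rho_j)$ be the ball of that stage. Since (R1) is never triggered, Lemma 3.7(a) gives a limit $x\in\Gamma\cap C$, and then $x=P_{\Gamma\cap C}u$ by $(*)$. Since (R2) is never triggered, $d(x,a_j)\le\rho_j/2$. If $x\ne z$, the points of $[x,z]\setminus\{x\}$ near $x$ would belong to $\Gamma\cap C$ and be closer to $u$ than $x$ is. Hence $x=z$.

(ii) Let the schedule list all triples $(a,\rho,s)$ with $a$ in a fixed countable dense set and $\rho,s$ rational. We claim that, for some listed triple and some $p\in\Gamma\cap B(a,\rho)$, the mapping $S_s$ is firm at $p$ on $B(a,\rho)$.

For $\theta>0$ this follows from Lemma 3.4. For $\theta<0$, let $p\in\Gamma$ be tame, with constants $\kappa,\delta$. Choose a listed triple with

$$2\kappa\rho<r_\theta,\qquad2(2+|\theta|)\rho\le\delta,\qquad d(a,p)\le\rho,\qquad-\sigma(2\kappa\rho)\le s<0.$$

The claim follows from Lemmas 3.2(d) and 3.3 with $R=2\rho$.

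By (16), this triple never triggers (R1). So the procedure reaches a stage that never ends. In that stage $\{e_n\}$ is bounded, and Lemmas 3.4 and 3.7(a) give convergence to a point of Γ. □

Both parts apply to every finite-dimensional Hadamard manifold, with no global curvature bound. Part (ii) also applies to separable CAT(0) Euclidean polyhedral complexes with finitely many shapes of cells and the extension property. If θ is known only to be positive, the proof of (ii) works in every Hadamard space with the schedule $(u,j,1/j)$.

We turn to optimality, and take $\theta<0$ and $N=0$ for the rest of the section. A *method* is any deterministic rule that chooses an evaluation point $x_n$ from $Tx_1,\dots,Tx_{n-1}$ and an output $\hat x_n$ from $Tx_1,\dots,Tx_n$. It may use complete knowledge of the space and of all parameters.

Let $\mathcal T_R$ be the class of Δ-demiclosed θ-generalized demimetric mappings of $\mathbb H(H)$ that have a unique fixed point $p$, with $d(o,p)\le R$. Let $M(R,\varepsilon)$ be the least $n$ for which some method guarantees

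$$\min_{k\le n}d(x_k,Tx_k)<\varepsilon\quad\text{for all }T\in\mathcal T_R,$$

and put $M(R,\varepsilon)=\infty$ if there is no such $n$.

**Lemma 3.10.** *Let $p\in\mathbb H(H)$, $Q\subset\mathbb H(H)$ and $\varepsilon>0$. Suppose that $U:Q\to\mathbb H(H)$ satisfies*

$$d(x,Ux)=\varepsilon,\qquad d^2(p,Ux)\ge d^2(p,x)+c\varepsilon^2\qquad(x\in Q).$$

*Then $U$ extends to a Δ-demiclosed θ-generalized demimetric mapping $T$ with $F(T)=\{p\}$.*

*Proof.* Since $c>1$, we have $p\notin Q$. Put $Tp=p$. For any other $x\notin Q$, let $Tx$ be the point at distance $(1+|\theta|)d(p,x)$ from $p$ on the ray from $p$ through $x$. At these points (9) is an equality. Moreover, $d(x,Tx)\ge\min\{\varepsilon,|\theta|d(x,p)\}$ everywhere. Thus $F(T)=\{p\}$, and $d(x_n,Tx_n)\to0$ forces $x_n\to p$. □

**Theorem 3.11.** *Let $\theta<0$ and $X=\mathbb H(H)$.*

(a) *If $R>r_\theta$ and $H$ is nonseparable, then for every method there is $T\in\mathcal T_R$ whose fixed point $p$ satisfies $d(\hat x_n,p)\ge R$ for all $n$.*

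(b) *Let $R>r_\theta$ and let $\varepsilon>0$ be sufficiently small in terms of θ and $R$. There is $\eta=\eta(\theta,R,\varepsilon)>0$ such that $M(R,\varepsilon)\ge\exp(\eta^2k/2)$ if $\dim H=k<\infty$. If $\dim H=\infty$, then $M(R,\varepsilon)=\infty$.*

(c) *Let $0<R\le r_\theta$, $\varepsilon>0$ and $\dim H=\infty$. Put $R_1=R$ and, as long as $\varepsilon\le|\theta|R_n$, define $R_{n+1}\ge0$ by*

$$l_n=\ell(R_n,\varepsilon),\qquad\cosh R_{n+1}=\frac{\cosh R_n}{\cosh l_n}.\tag{17}$$

*Then $M(R,\varepsilon)$ is exactly the first index $n$ with $|\theta|R_n<\varepsilon$. For fixed θ and $R$, as $\varepsilon\to0$,*

$$M(R,\varepsilon)\asymp\varepsilon^{-2}\quad\text{if }R<r_\theta,\qquad M(r_\theta,\varepsilon)\asymp\varepsilon^{-4}.$$

*Proof.* We begin with (a) and (b). By Lemma 3.2(c), $\eta:=-m(R,\varepsilon)/\tanh R$ is positive for small ε. Write each point as $x=(\cosh a,\sinh a\,\omega(x))$, with $a\ge0$ and $\|\omega(x)\|=1$, choosing $\omega(o)$ arbitrarily. Put

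$$Ux=\big(\cosh(a+\varepsilon),\sinh(a+\varepsilon)\,\omega(x)\big).$$

Let $p=(\cosh R,\sinh R\,\nu)$ with $\|\nu\|=1$, and suppose that $\langle\nu,\omega(x)\rangle\le\eta$. The function $g(s)=d^2\big(p,(\cosh s,\sinh s\,\omega(x))\big)$ is convex. It satisfies $g(0)=R^2$ and

$$\cosh\sqrt{g(\varepsilon)}\ge\cosh R\cosh\varepsilon-\eta\sinh R\sinh\varepsilon=\cosh\sqrt{R^2+c\varepsilon^2}.$$

Therefore $g(a+\varepsilon)-g(a)\ge g(\varepsilon)-g(0)\ge c\varepsilon^2$. By Lemma 3.10, there is $T_\nu\in\mathcal T_R$ with fixed point $p$ that agrees with $U$ on $\{x:\langle\nu,\omega(x)\rangle\le\eta\}$.

Run a given method with the answers $Ux_n$, which do not depend on ν. If $H$ is nonseparable, choose ν orthogonal to all $\omega(x_n)$ and $\omega(\hat x_n)$. The run is then also the run for $T_\nu$, and $\cosh d(\hat x_n,p)\ge\cosh R$ for all $n$. This proves (a).

If $\dim H=\infty$, then for any $n$ we may choose ν orthogonal to $\omega(x_1),\dots,\omega(x_n)$. The first $n$ residuals for $T_\nu$ then equal ε, so $M(R,\varepsilon)>n$. If $\dim H=k$, each spherical cap $\{\nu:\langle\nu,\omega\rangle>\eta\}$ has normalized measure at most $\exp(-\eta^2k/2)$ [28]. For $n<\exp(\eta^2k/2)$, some ν therefore avoids the first $n$ caps, and again $M(R,\varepsilon)>n$. This proves (b).

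For (c), note that $\ell(R,\varepsilon)\le l_n\le R_n$ by Lemma 3.2. So (17) is well defined and stops at a finite index $M$.

We first show that $M$ evaluations suffice. Put $x_1=o$, and set $x_{n+1}=\gamma_{x_n}(l_n)$ as long as $t_n=d(x_n,Tx_n)\ge\varepsilon$. If $d(x_n,p)\le R_n$ and $t_n\ge\varepsilon$, then $\varepsilon\le t_n\le|\theta|R_n$ and $l_n\le\ell(R_n,t_n)$. So (14) gives $d(x_{n+1},p)\le R_{n+1}$. If the index $M$ is reached, (10) gives $t_M\le|\theta|R_M<\varepsilon$.

Next, we show that $M-1$ evaluations do not suffice. Identify $H$ with $\{0\}\times H$, and understand orthogonality with respect to $[\cdot,\cdot]_L$. We maintain a point $o_n$, a closed subspace $H_n\subset H$ of finite codimension orthogonal to $o_n$, and the set of candidates

$$\Sigma_n=\{\cosh R_n\,o_n+\sinh R_n\,\nu:\ \nu\in H_n,\ \|\nu\|=1\}.$$

Start with $o_1=o$ and $H_1=H$. Given the query $x_n$ with $n<M$, choose a unit vector $\nu_n\in H_n$ orthogonal to $x_n$, and put

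$$o_{n+1}=\cosh l_n\,o_n+\sinh l_n\,\nu_n,\qquad H_{n+1}=\{\nu\in H_n:\nu\perp x_n,\ \nu\perp\nu_n\}.$$

By (17), each point of $\Sigma_{n+1}$ has the form $\cosh R_n\,o_n+\xi$ with $\xi\in H_n$. As it lies in $\mathbb H(H)$, we have $\|\xi\|=\sinh R_n$. Thus $\Sigma_{n+1}\subset\Sigma_n$.

Let $a=d(o_{n+1},x_n)$. Then $\cosh a=\cosh l_n\cosh d(o_n,x_n)$, so $a\ge l_n>0$. Let γ be the unit speed ray from $o_{n+1}$ through $x_n$, and answer $Ux_n=\gamma(a+\varepsilon)$. If $x_n$ has been queried before, repeat the earlier answer instead.

The ray γ lies in the span of $o_{n+1}$ and $x_n$, which is orthogonal to $H_{n+1}$. For $p\in\Sigma_{n+1}$, the convex function $g(s)=d^2(p,\gamma(s))$ therefore satisfies $\cosh\sqrt{g(s)}=\cosh R_{n+1}\cosh s$. Hence $g(l_n)=R_n^2$, and

$$\cosh\sqrt{g(l_n+\varepsilon)}=\cosh R_n\,(\cosh\varepsilon+\tanh l_n\sinh\varepsilon)=\cosh\sqrt{R_n^2+c\varepsilon^2}.$$

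Since $a\ge l_n$, convexity gives $g(a+\varepsilon)-g(a)\ge c\varepsilon^2$.

Now choose $p\in\Sigma_M\subset\Sigma_1$. By Lemma 3.10, all $M-1$ answers come from a single $T\in\mathcal T_R$, and each has residual ε. Thus $M(R,\varepsilon)=M$.

Finally, we estimate $M$. Put $b_n=r_\theta^2-R_n^2+\varepsilon^2$. For $n<M$, (17) and Lemma 3.2(d) give

$$b_{n+1}-b_n\asymp\varphi(R_n^2)-\varphi(R_{n+1}^2)=\varphi(l_n^2)\asymp\varepsilon^2b_n^2.$$

As $\varepsilon^2b_n$ is bounded, $b_{n+1}\asymp b_n$, and so $1/b_n-1/b_{n+1}\asymp\varepsilon^2$. Summation gives

$$(M-1)\varepsilon^2\asymp\frac1{r_\theta^2-R^2+\varepsilon^2}-\frac1{b_M}.$$

Since $b_M\to r_\theta^2$ as $\varepsilon\to0$, both estimates follow. □

Theorems 3.8, 3.9(i) and 3.11(a) together give a complete answer in hyperbolic space.

**Corollary 3.12.** *Let $\theta<0$ and $R>0$. There is a method whose outputs converge to the fixed point of every $T\in\mathcal T_R$ if and only if $R\coth R\le1+2/|\theta|$ or $H$ is separable.*

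Separability alone is not enough in general Hadamard spaces.

**Proposition 3.13.** *There is a separable complete $\mathbb R$-tree $X$ with the following properties for every $\theta<0$. No method converges to a fixed point for all Δ-demiclosed θ-generalized demimetric mappings of $X$. Moreover, some of these mappings have exactly two fixed points.*

*Proof.* Take a rooted tree in which each vertex has countably infinitely many children, and give length $2^{-k-1}$ to the edges from generation $k$ to generation $k+1$. Let $Y$ be its completion. For a vertex $v$ of generation $k\ge0$, put $h(v)=2^{-k}$. Attach a ray at each point of a countable dense subset of $Y$. The resulting space $X$ is a separable complete $\mathbb R$-tree.

For $x\in X$ and $t\ge0$, fix a point $\Phi(x,t)$ with

$$d(x,\Phi(x,t))=t,\qquad d(p,\Phi(x,t))\ge d(p,x)+t/2\quad\text{for all }p\in Y.$$

Such a point exists. If $x\notin Y$, move outward along its ray. If $x\in Y$ and $t>0$, move to an attachment point within distance $t/4$ and then outward along the ray attached there. If $t\le d(x,p)/c$, it follows that $d^2(p,\Phi(x,t))\ge d^2(p,x)+ct^2$.

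For a vertex $v$, put $L_v(x)=d(x,v)+h(v)$. For distinct $p,p'\in Y$, consider

$$T_1x=\Phi\big(x,c^{-1}\min\{d(x,p),d(x,p')\}\big),\qquad T_2x=\Phi\big(x,c^{-1}\min\{d(x,p),L_v(x)\}\big).$$

Both satisfy (9), with $F(T_1)=\{p,p'\}$ and $F(T_2)=\{p\}$. Both are Δ-demiclosed, because any sequence with residuals tending to zero has a subsequence converging to a fixed point.

For a child $w$ of $v$, call the component of $X\setminus\{v\}$ containing $w$ the *branch* of $w$. Then

$$L_w(x)=L_v(x)\quad\text{whenever }x\text{ is outside the branch of }w.\tag{18}$$

Given a method, we build two descending chains of vertices, starting at two distinct children of the root. At each time one chain is *active*. If $v,v'$ are the current vertices of the chains, answer the query $x_n$ with

$$\Phi\big(x_n,c^{-1}\min\{L_v(x_n),L_{v'}(x_n)\}\big).$$

Then extend the active chain by a child whose branch contains none of $x_1,\dots,x_n$. If $\hat x_n$ lies in the branch of the first vertex of the active chain, make the other chain active.

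By (18), the two values of $L$ at $x_n$ never change after time $n$. An infinite chain converges to a point $p\in Y$ at distance 1 from the root, and its value at $x_n$ equals $d(x_n,p)$.

If there are infinitely many switches, both chains have limits $p,p'$, and all answers agree with $T_1$. The outputs visit each of the two initial branches infinitely often. So they are infinitely often at distance at least 1 from $p$, and likewise from $p'$.

If there are finitely many switches, one chain has a limit $p$ and the other stops at a vertex $v$. All answers agree with $T_2$, and $d(\hat x_n,p)\ge1$ for large $n$. In neither case do the outputs converge to a fixed point. □

## 4 Application to some optimization problems

The convergence proofs use only two properties of each $J_i$: it is nonexpansive, and it is firm on $X$ at its fixed points. Each problem below has a mapping $J$ with these properties whose fixed points are the solutions.

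### 4.1 Variational inequality problem

Let $K\subset X$ be nonempty, closed and convex, and let $V:X\to X$ be nonexpansive. We seek $x\in K$ with $\langle\overrightarrow{Vx\,x},\overrightarrow{xy}\rangle\ge0$ for all $y\in K$. The solution set is $F(P_KV)$ [29]. Take $Jx=\frac12x\oplus\frac12P_KVx$. This mapping is nonexpansive by convexity of the metric, and it is firm at its fixed points by (6).

### 4.2 Convex feasibility problem

For the constraint $x\in K$, with $K$ nonempty, closed and convex, take $J=P_K$ and use Lemma 2.2(b).

### 4.3 Convex minimization problem

Let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Its subdifferential $\partial f$ is monotone, satisfies the range condition, and has the minimizers of $f$ as its zeros [26]. Take $J=J_\lambda^{\partial f}$.

Theorem 3.9(i) now gives the following result.

**Theorem 4.1.** *Let $X$ be a finite-dimensional Hadamard manifold and let $T$ be a fixed-point closed θ-generalized demimetric mapping, with θ of either sign. Consider at most countably many problems of the three types above, with associated mappings $J_i$. Suppose that the set Υ of their common solutions in $F(T)$ is nonempty. Then, for every $u\in X$, the restarted sequence of Theorem 3.9(i) converges strongly to $P_\Upsilon u$.*

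## 5 Conclusion

For $\theta>0$, Theorem 3.8 reaches the conclusion of [1, Theorem 3.7] in every Hadamard space, for countably many monotone operators and under fixed-point closedness, and it identifies the limit. For $\theta<0$, convergence of methods that only evaluate $T$ depends on the geometry. With extendable geodesics and curvature at least $-\kappa^2$, it holds up to the radius $r_\theta/\kappa$, and no deterministic method can enlarge that radius over this class of spaces. In separable spaces with extendable geodesics and curvature locally bounded below, restarts give convergence from every anchor. In hyperbolic space, however, the worst-case cost beyond the critical radius is necessarily at least exponential in the dimension.

The tree in Proposition 3.13 lacks the extension property. We do not know whether, for $\theta<0$, a convergent method exists in every separable Hadamard space that has this property.
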